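# Decoupled Learning in N-Player Games without Monotonicity: The Optimal Number of Communication Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Decoupled methods let each player optimize locally against outdated strategies of the opponents. Their fast rates require the game to be strongly monotone or weakly coupled. We determine how many communication rounds are needed without either condition, when each loss is strongly convex in the player's own strategy. Let $\kappa$ measure the coupling, and let the players exchange $B$ strategy profiles per round. For $\kappa\ge2$, the optimal deterministic round complexity of an $\epsilon$-coarse correlated equilibrium, uniformly in the dimension and the number of players, is

$$\Theta\Big(\kappa\log\frac1\epsilon\,\Big(1+\frac1B\log\frac\kappa\epsilon\Big)\Big).$$

Linear convergence is therefore possible in all such games if players exchange short plans. With one strategy per round it is impossible for every $\kappa>1$, and the best error after $R$ rounds is $\exp(-\Theta(\sqrt R))$. The lower bound allows unlimited local computation and makes no span assumption. It also shows that the $\log R/R$ rate of clairvoyant learning in convex games is optimal among deterministic guarantees that are uniform in the number of players.

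## 1 Introduction

In multi-agent learning, computing a gradient is often much cheaper than finding out what the other agents are doing. Zindari et al. [2024] proposed Decoupled SGD for this situation. Each player takes many local steps against the last strategies received, and the players synchronize only occasionally. Their stated goal was to handle general $N$-player games in which every player has a strongly convex objective. Their theorem, however, needs the joint gradient operator to be strongly monotone. This is a condition on how the objectives fit together, and independent agents have no reason to satisfy it.

We solve the problem for the general class. Once the coupling is strong, Nash equilibria (NE) in this class encode Brouwer fixed points, which require exponentially many queries [Hirsch et al., 1989]. Correlated equilibria of polynomial support are also hard to compute in convex games [Anagnostides et al., 2026]. We therefore use the standard target of general-sum learning, the coarse correlated equilibrium (CCE). To our knowledge, all earlier bounds for it are polynomial either in $1/\epsilon$ or in the total dimension.

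We show that polylogarithmically many rounds suffice, and we find their exact order. The answer depends on how much the players send. If they exchange one strategy at a time, a second logarithm is unavoidable. If they exchange their next few intended strategies, it disappears.

### 1.1 Contributions

- We propose **Decoupled Planning**, in which each player optimizes against the outdated *plans* of the opponents. With plans of logarithmic length, it reaches an $\epsilon$-CCE in $\mathcal O(\kappa\log\frac1\epsilon)$ rounds without monotonicity. In strongly monotone games, the same run finds the NE.

- Our main technical result is a lower bound. Every deterministic method must examine $\Omega(\kappa\log\frac1\epsilon\log\frac\kappa\epsilon)$ strategy profiles, even if each loss is a perfectly conditioned quadratic in the player's own strategy.

- We obtain the optimal number of rounds for every message length, and we show that the support size of our equilibrium is optimal.

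- We extend the characterization to games without strong convexity.

Sections 2–4 give the problem, the related works and the model. Section 5 presents the algorithm, Section 6 the matching bounds, and Section 7 the convex case. The proofs for Section 6 are in the appendix.

## 2 Problem formulation

Player $n\in[N]$ chooses $\mathbf x^n$ in a compact convex set $\mathcal X_n\subset\mathbb R^{d_n}$ of diameter at most $D$, and wants to solve

$$\min_{\mathbf x^n\in\mathcal X_n}f_n(\mathbf x^1,\dots,\mathbf x^N).\tag{1}$$

We write $\mathbf z=(\mathbf x^1,\dots,\mathbf x^N)$ for a profile, and $\mathbf z^{-n}$ for the profile without player $n$. For a finitely supported distribution $\pi$ over profiles, let

$$\operatorname{Gap}(\pi):=\max_{n\in[N]}\ \max_{\mathbf u\in\mathcal X_n}\ \mathbb E_{\mathbf z\sim\pi}\big[f_n(\mathbf z)-f_n(\mathbf u;\mathbf z^{-n})\big].\tag{2}$$

The distribution is a CCE if $\operatorname{Gap}(\pi)\le0$ [Moulin and Vial, 1978]. A CCE supported on one profile is an NE. The gap controls each player separately, so one player's negative regret cannot offset another's positive regret.

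## 3 Related works

**Decoupled methods.** For $\mu$-strongly monotone games with an $L$-Lipschitz operator, the noiseless bound of Zindari et al. [2024] is $\mathcal O(N(L/\mu)^2\log\frac1\epsilon)$ rounds. Zindari et al. [2025] obtained rates that depend only on the coupling when it is weak, and Yoon et al. [2025] studied a closely related method. Luo et al. [2026] use local proximal problems to obtain coupling-dependent rates for monotone problems. For saddle problems, they prove optimality among gradient-span methods. These results do not cover general non-monotone games.

**Learning in general-sum games.** Farina et al. [2022a] obtain $\mathcal O(\log T)$ regret in smooth convex games. In finite games, constant regret is now known, with constants that depend on $N$ [Liu et al., 2026, Abbadi et al., 2026]. Closest to our algorithm is clairvoyant learning [Piliouras et al., 2022, Farina et al., 2022b]. It applies the conceptual prox method of Nemirovski [2004] and reaches a CCE at rate $\mathcal O(\log R/R)$. For $B=1$, our algorithm is this scheme with non-linearized losses and the geometric weights familiar from strongly convex minimization [Stich, 2019]. For $B>1$, it borrows waveform relaxation from circuit simulation [Lelarasmee et al., 1982].

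**High-precision equilibria.** Ellipsoid methods [Papadimitriou and Roughgarden, 2008, Zhang et al., 2025] have polylogarithmic dependence on $1/\epsilon$. Their number of iterations is polynomial in the total dimension $\sum_nd_n$.

**Lower bounds.** Chain constructions for strongly-convex-strongly-concave problems give a single factor $\log\frac1\epsilon$ [Zhang et al., 2022]. Hart and Nisan [2018] prove query lower bounds for correlated equilibria of binary-action games. We use the resisting oracle of Nemirovski and Yudin [1983], and the device of replacing a player by a population, as in Azrieli and Shmaya [2013]. The multiscale argument that produces the second logarithm appears to be new.

## 4 Setting and preliminaries

### 4.1 Notations and basic definitions

**Norms.** The Euclidean norm is $\|\cdot\|$, and $\|\mathbf z\|_\infty:=\max_n\|\mathbf x^n\|$. The gradient of $f_n$ in its own strategy is $\nabla_nf_n$, and $G:=(\nabla_1f_1,\dots,\nabla_Nf_N)$. We call a number *dyadic* if it is an integer power of two.

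**Methods.** A *method of width $B$* knows the strategy sets and the constants of the game. In each round it announces at most $B$ profiles. For every announced $\mathbf z$ and every $n$, it learns the entire function $f_n(\cdot\,;\mathbf z^{-n})$. The announcements and the final distribution $\pi$ are arbitrary deterministic functions of everything learned so far.

This model grants unlimited local steps against any announced profile, and it lets the players pool their information. Noiseless Decoupled SGD has width one. So do extragradient, optimistic gradient descent, and every other deterministic method that evaluates $G$ once per round.

## 5 Decoupled Planning for N-player games

A *plan* is a list of $B$ consecutive strategies. In each round the players exchange plans. Each player then recomputes their own plan by taking $B$ proximal steps, the $k$-th against the $k$-th entry of the opponents' plans. After $J$ rounds the plans are committed and a new phase starts.

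**Algorithm 1** Decoupled Planning

**Input:** profile $\mathbf z_0$, integers $B,P,J$, and the constants $L_c,\kappa$ defined below. Set $\xi=2^{-J}D$.

For each phase $p=0,\dots,P-1$:

1. Set $\mathbf w_{k,0}=\mathbf w_{0,j}=\mathbf z_{pB}$ for all $0\le k\le B$ and $0\le j\le J$.
2. For $j=1,\dots,J$:
   - **Communicate** $\mathbf w_{1,j-1},\dots,\mathbf w_{B,j-1}$.
   - Each player $n$, in parallel, computes for $k=1,\dots,B$ a point $\mathbf w^n_{k,j}\in\mathcal X_n$ that solves the following problem to additive error $2L_c\xi^2$:
   $$\min_{\mathbf x\in\mathcal X_n}\ f_n(\mathbf x;\mathbf w^{-n}_{k,j-1})+2L_c\|\mathbf x-\mathbf w^n_{k-1,j}\|^2.\tag{3}$$
3. Commit $\mathbf z_{pB+k}=\mathbf w_{k,J}$ for $k=1,\dots,B$.

**Output:** the distribution $\pi$ that gives $\mathbf z_t$ weight proportional to $(1+\frac1{4\kappa})^t$, for $t=1,\dots,PB$.

Only strategies are communicated. To play $\pi$, the players need only a shared random index $t$. The analysis uses two assumptions.

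**Assumption 1.** *Each $f_n(\cdot\,;\mathbf z^{-n})$ is differentiable and $\mu$-strongly convex on $\mathcal X_n$.*

**Assumption 2.** *For all $n$, all $\mathbf x\in\mathcal X_n$ and all profiles $\mathbf z,\mathbf w$,*

$$\|\nabla_nf_n(\mathbf x;\mathbf z^{-n})-\nabla_nf_n(\mathbf x;\mathbf w^{-n})\|\le L_c\|\mathbf z^{-n}-\mathbf w^{-n}\|_\infty.\tag{4}$$

The constant $L_c$ bounds the total influence of the opponents on one player. If $G$ is $L$-Lipschitz in the Euclidean norm, one may take $L_c=\sqrt N L$. We assume neither monotonicity nor smoothness in a player's own strategy.

We call $\kappa:=L_c/\mu$ the *coupling degree*, following Zindari et al. [2025], who use a Euclidean version. We call $\pi$ an *$\epsilon$-CCE* if $\operatorname{Gap}(\pi)\le\epsilon\mu D^2$.

## 6 Convergence analysis

For $\kappa<1$, simultaneous best response is a $\kappa$-contraction in $\|\cdot\|_\infty$ and converges linearly to the NE. We treat the remaining case.

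### 6.1 Upper bound

**Theorem 1.** *Let Assumptions 1 and 2 hold with $\kappa\ge1$. After $R=PJ$ rounds, Algorithm 1 satisfies*

$$\operatorname{Gap}(\pi)\le\mu D^2\left(\frac{1}{2\big((1+\frac1{4\kappa})^{PB}-1\big)}+16\kappa\,2^{B-J}\right).\tag{5}$$

*Given $\epsilon\le\frac12$, let $\ell=\lceil\log_2(32\kappa/\epsilon)\rceil$. Use plans of length $B'=\min\{B,\ell\}$, with $J=B'+\ell$ and $P=\lceil5\kappa\ln(1+1/\epsilon)/B'\rceil$. Then $\pi$ is an $\epsilon$-CCE supported on $\mathcal O(\kappa\log\frac1\epsilon)$ profiles, and*

$$R=\mathcal O\Big(\kappa\log\frac1\epsilon\,\Big(1+\frac1B\log\frac\kappa\epsilon\Big)\Big).$$

**Discussion.** The first term of (5) is the effect of the initialization. The second is the cost of using outdated plans. Corrections travel along a plan in a pipeline, so settling $B$ entries takes $B+\ell$ rounds rather than $B\ell$.

The local problems can be solved by SGD without additional rounds. Suppose (3) has unbiased stochastic gradients with second moment at most $\sigma^2$. On an $a$-strongly convex objective, $K$ steps of projected SGD with weighted averaging have expected error at most $2\sigma^2/(a(K+1))$ [Lacoste-Julien et al., 2012]. Here $a\ge4L_c$. By Markov's inequality and a union bound, $K\ge NRB\sigma^2/(4\zeta L_c^2\xi^2)$ steps per local problem give (5) with probability at least $1-\zeta$. We do not optimize this local cost.

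**Corollary 2.** *If in addition $G$ is $\mu$-strongly monotone, with NE $\mathbf z^\star$, then the last committed profile of the same run is within Euclidean distance $2\epsilon\sqrt N D$ of $\mathbf z^\star$.*

### 6.2 Lower bound

**Theorem 3.** *There are absolute constants $c,\epsilon_0>0$ with the following property. Let $\kappa>1$ and $\epsilon\le\epsilon_0$. Suppose a method of width $B$ outputs an $\epsilon$-CCE within $R$ rounds on every game satisfying Assumptions 1 and 2 with coupling degree $\kappa$. Then:*

1. $R\ge c\,(1-\frac1\kappa)^2\,\kappa\log\frac1\epsilon$.
2. *On some game, the output has at least $c\,(1-\frac1\kappa)^2\,\kappa\log\frac1\epsilon$ support points, however large $R$ and $B$ are.*
3. $RB\ge c\,(1-\frac1\kappa)^3\,\kappa\log\frac1\epsilon\log\frac\kappa\epsilon$.

**Discussion.** Part 2 explains why the output must be a distribution. For $\kappa>1$, no round bound independent of the size of the game yields an accurate NE.

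The idea behind part 3 is as follows. For every announced profile and every length scale $s$, the adversary activates a fresh team of players. Their best response is zero at all earlier profiles. Away from those profiles it has length $s$ in a new direction, and near the new profile it overshoots. The team's equilibrium condition limits the probability near the new profile to an $\mathcal O(1/\kappa)$ fraction of the probability near earlier ones. The permitted growth is much smaller unless some other profile lies at distance about $s$ from the new one.

Each scale therefore needs $\Omega(\kappa\log\frac1\epsilon)$ useful profiles. There are $\Omega(\log\frac\kappa\epsilon)$ scales, and a packing argument shows that an average profile is useful at only $\mathcal O(1)$ of them.

For $\epsilon<\frac1{4\kappa}$, the games that prove parts 1 and 3 have only $\mathcal O(\kappa^2\log^4\frac1\epsilon)$ players. Allowing a factor polylogarithmic in $N$ therefore does not restore linear convergence at width one.

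Theorems 1 and 3 together give the main result.

**Theorem 4.** *Let $R^\star(\kappa,\epsilon,B)$ be the least number of rounds in which a method of width $B$ finds an $\epsilon$-CCE of every game with coupling degree $\kappa$. For all $\kappa\ge2$, $\epsilon\le\epsilon_0$ and $B\ge1$,*

$$R^\star(\kappa,\epsilon,B)=\Theta\Big(\kappa\log\frac1\epsilon\,\Big(1+\frac1B\log\frac\kappa\epsilon\Big)\Big),\tag{6}$$

*with absolute constants. For $1<\kappa<2$, the same holds with constants depending on $\kappa$.*

**Discussion.** For methods that exchange one strategy per round, $\kappa=1$ is a sharp threshold. Below it, the error decreases exponentially in $R$. For every fixed $\kappa$ above it, the optimal error is $\exp(-\Theta(\sqrt R))$. Plans of length $\Theta(\log\frac\kappa\epsilon)$ are necessary and sufficient to recover a linear rate.

## 7 Games without strong convexity

**Theorem 5.** *Consider games whose losses are differentiable and convex in the player's own strategy and satisfy Assumption 2. For all sufficiently small $\epsilon$, the optimal number of rounds needed at width $B$ to guarantee $\operatorname{Gap}(\pi)\le\epsilon L_cD^2$ is*

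$$\Theta\Big(\frac1\epsilon\Big(1+\frac1B\log\frac1\epsilon\Big)\Big).$$

*Proof.* For the upper bound, add $\frac\mu2\|\mathbf x^n-\mathbf x^n_0\|^2$ to each loss, with $\mu=\epsilon L_c$. This changes the gap by at most $\mu D^2/2$. Now apply Theorem 1 with accuracy $\frac12$. For the lower bound, apply Theorem 4 with accuracy $\epsilon_0$ and $\kappa=\epsilon_0/\epsilon$. □

**Discussion.** At width one, the optimal rate is $\Theta(\log R/R)$, the rate of clairvoyant learning. Deterministic self-play for $T$ steps, followed by uniform averaging, is a method of width one. Hence any such dynamics gives some player regret $\Omega(L_cD^2\log T)$ in some game. The number of players in that game grows with $T$, so this is compatible with constant regret bounds that depend on $N$.

## 8 Conclusion

Strong convexity of the individual losses is enough for decoupled players to reach a CCE at a linear rate, provided that they exchange plans. Equation (6) gives the exact price of shorter messages. Our lower bound concerns deterministic methods, coupling measured as in (4), and a growing number of players. It leaves open whether randomization, a Euclidean coupling bound, or a fixed number of players can remove the second logarithm.

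## A Appendix

Throughout, $\alpha:=1/(4\kappa)\le1/4$.

**Lemma 6 (Local problems).** *For $\mathbf a\in\mathcal X_n$ and a profile $\mathbf w$, let $\hat{\mathbf x}=\hat{\mathbf x}(\mathbf a,\mathbf w)$ minimize $\varphi(\mathbf x)=f_n(\mathbf x;\mathbf w^{-n})+2L_c\|\mathbf x-\mathbf a\|^2$ over $\mathcal X_n$. Then*

$$\|\hat{\mathbf x}(\mathbf a,\mathbf w)-\hat{\mathbf x}(\mathbf a',\mathbf w')\|\le\|\mathbf a-\mathbf a'\|+\tfrac14\|\mathbf w-\mathbf w'\|_\infty.\tag{7}$$

*If $\mathbf x\in\mathcal X_n$ satisfies $\varphi(\mathbf x)\le\varphi(\hat{\mathbf x})+2L_c\xi^2$ with $\xi\le D$, then $\|\mathbf x-\hat{\mathbf x}\|\le\xi$, and for all $\mathbf u\in\mathcal X_n$,*

$$f_n(\mathbf x;\mathbf w^{-n})-f_n(\mathbf u;\mathbf w^{-n})\le2L_c\big(\|\mathbf u-\mathbf a\|^2-(1+\alpha)\|\mathbf u-\mathbf x\|^2\big)+7L_cD\xi.\tag{8}$$

*Proof.* The function $\varphi$ is $4L_c(1+\alpha)$-strongly convex. Replacing $(\mathbf a,\mathbf w)$ by $(\mathbf a',\mathbf w')$ changes its gradient by at most $4L_c\|\mathbf a-\mathbf a'\|+L_c\|\mathbf w-\mathbf w'\|_\infty$. Adding the two optimality conditions gives (7).

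Strong convexity also gives $\varphi(\mathbf u)\ge\varphi(\hat{\mathbf x})+2L_c(1+\alpha)\|\mathbf u-\hat{\mathbf x}\|^2$. Taking $\mathbf u=\mathbf x$ shows $\|\mathbf x-\hat{\mathbf x}\|\le\xi$. Hence $\|\mathbf u-\hat{\mathbf x}\|^2\ge\|\mathbf u-\mathbf x\|^2-2D\xi$ for every $\mathbf u$. Substituting this yields (8), because $2L_c\xi^2+4L_c(1+\alpha)D\xi\le7L_cD\xi$. □

The next lemma is the counting argument behind the second logarithm. Let $\mathbf q_1,\dots,\mathbf q_Q$ be points in a space with a seminorm $\|\cdot\|_\circ$. Put $\nu_t=\min_{j<t}\|\mathbf q_t-\mathbf q_j\|_\circ$, with $\nu_1=\infty$. Call $r$ *admissible for $(t,s)$* if either $r=s$, or

$$2s\le r\le\nu_t\quad\text{and no }j\in[Q]\text{ satisfies }s<\|\mathbf q_j-\mathbf q_t\|_\circ<r.\tag{9}$$

**Lemma 7 (Few useful scales).** *Fix $\beta\in(0,1]$ and a dyadic $\bar r$. For dyadic $s\le\bar r$, let $r_t(s)$ be the largest dyadic $r\le\bar r$ that is admissible for $(t,s)$, and let*

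$$\omega_t(s):=\min\Big\{1,\frac{4\nu_t}{\beta s}\Big\}\frac{s}{r_t(s)}.$$

*Then $\sum_{t=1}^Q\sum_s\omega_t(s)\le22Q/\beta$, where $s$ ranges over all dyadic numbers at most $\bar r$.*

*Proof.* For dyadic $r$, let $E_r$ be the set of $t$ such that $\nu_t\ge8r$ and some $\mathbf q_j$ satisfies $r\le\|\mathbf q_j-\mathbf q_t\|_\circ<2r$. Call such a $\mathbf q_j$ a partner of $\mathbf q_t$. We first show that

$$\sum_r|E_r|\le3Q.\tag{10}$$

Let $M(a)$ be the largest size of a subset of the points with pairwise distances at least $a$. Let $W$ be such a subset of size $M(4r)$ for $a=4r$.

For $t\in E_r$, either $\mathbf q_t$ or its partner is at distance at least $r/2$ from $W$. Otherwise, their nearest points in $W$ would be less than $3r$ apart, hence equal. This would put $\mathbf q_t$ and its partner less than $r$ apart, a contradiction.

Select one such point for each $t\in E_r$. The points $\mathbf q_t$ with $t\in E_r$ are pairwise at least $8r$ apart, so the selected points are pairwise at least $4r$ apart. Adding them to $W$ shows that $|E_r|\le M(r/2)-M(4r)$. Since $M$ is nonincreasing and at most $Q$, summing over dyadic $r$ proves (10).

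Now fix $t$. The scales $s>\nu_t$ contribute at most $\sum_{s>\nu_t}4\nu_t/(\beta s)\le8/\beta$.

For $s\le\nu_t$, let $r=r_t(s)$, so that $r\le\nu_t$. If $r<\bar r$ and $r\le\nu_t/8$, then $r$ is admissible and $2r$ is not, which forces $t\in E_r$. Thus $r_t(s)$ takes at most $4+|\{r:t\in E_r\}|$ values as $s\le\nu_t$ varies. Each value $r$ contributes at most $\sum_{s\le r}s/r=2$. By (10), the total over $t$ is at most $8Q/\beta+14Q$. □

### A.1 Error from outdated plans

**Lemma 8.** *In every phase of Algorithm 1, $\|\mathbf w_{k,J}-\mathbf w_{k,J-1}\|_\infty\le9\cdot2^B\xi$ for all $k\le B$.*

*Proof.* Let $\Delta_{k,j}=\|\mathbf w_{k,j}-\mathbf w_{k,j-1}\|_\infty$. Then $\Delta_{0,j}=0$ and $\Delta_{k,1}\le D$. By Lemma 6,

$$\Delta_{k,j+1}\le\Delta_{k-1,j+1}+\tfrac14\Delta_{k,j}+2\xi.$$

We claim that $\Delta_{k,j}\le2^k(2^{-j}D+8\xi)$. This holds for $k=0$ and for $j=1$. Inductively, the right side of the recursion is at most $2^{k-j-1}D+6\cdot2^k\xi+2\xi$, which proves the claim. Now take $j=J$. □

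### A.2 Proof of Theorem 1 and Corollary 2

*Proof of Theorem 1.* Let $t=pB+k$ and $T=PB$. The committed strategy $\mathbf x^n_t$ solves a local problem with center $\mathbf x^n_{t-1}$ against $\mathbf w=\mathbf w_{k,J-1}$. By (4), the function $f_n(\cdot\,;\mathbf z_t^{-n})-f_n(\cdot\,;\mathbf w^{-n})$ is Lipschitz with constant $L_c\|\mathbf z_t-\mathbf w\|_\infty$. Combining this with (8) and Lemma 8 gives

$$f_n(\mathbf z_t)-f_n(\mathbf u;\mathbf z_t^{-n})\le2L_c\big(\|\mathbf u-\mathbf x^n_{t-1}\|^2-(1+\alpha)\|\mathbf u-\mathbf x^n_t\|^2\big)+16\cdot2^BL_cD\xi.$$

Multiply by $(1+\alpha)^{t-1}$ and sum over $t\le T$. The first terms telescope to at most $2L_cD^2$, and the weights sum to $((1+\alpha)^T-1)/\alpha$. This proves (5).

Since $\ln(1+\alpha)\ge1/(5\kappa)$, the stated parameters make each term in the parentheses of (5) at most $\epsilon/2$. Moreover,

$$PB'\le5\kappa\ln(1+1/\epsilon)+\ell,\qquad R\le2\ell\big(1+5\kappa\ln(1+1/\epsilon)/B'\big).$$

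The remaining claims follow from $\ell=\mathcal O(\kappa\log\frac1\epsilon)$ and $\ell/B'\le1+\ell/B$. □

*Proof of Corollary 2.* Write $B$ for the plan length used, and let $\hat{\mathbf z}_t$ collect the exact local minimizers at step $t$. The loss gradients in their optimality conditions differ from $G(\hat{\mathbf z}_t)$ by at most $\sqrt N L_c(9\cdot2^B+1)\xi$ in Euclidean norm. Strong monotonicity gives $\langle G(\hat{\mathbf z}_t),\hat{\mathbf z}_t-\mathbf z^\star\rangle\ge\mu\|\hat{\mathbf z}_t-\mathbf z^\star\|^2$.

Test the optimality conditions at $\mathbf z^\star$, sum over the players, and use $\|\mathbf z_t-\hat{\mathbf z}_t\|\le\sqrt N\xi$. This gives

$$(1+\alpha)\|\mathbf z_t-\mathbf z^\star\|\le\|\mathbf z_{t-1}-\mathbf z^\star\|+3\cdot2^B\sqrt N\xi.$$

Unrolling, $\|\mathbf z_T-\mathbf z^\star\|\le\sqrt ND\big((1+\alpha)^{-T}+12\kappa2^{B-J}\big)\le2\epsilon\sqrt ND$. □

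### A.3 The hard games

All strategy sets are Euclidean unit balls, so $D=2$. We take $\mu=1$ and $L_c=\kappa$. An $\epsilon$-CCE then has gap at most $\delta:=4\epsilon$. We choose $\epsilon_0$ so that $\delta\le2^{-100}$, and we do not optimize constants.

We divide the interaction into $Q$ *stages*. Either a stage is a round and $Q=R$, or a stage is a single announced profile $\mathbf q_t$ and $Q=RB$. Repeating profiles if necessary, we assume that there are exactly $Q$ nonempty stages. Every ball has dimension $Q(B+1)$.

**Players.** There is one *auditor*, player $0$, and a family of disjoint *teams* of $m$ players each. A team has a label $\tau=(S,s,r)$, where $S\subseteq[Q]$, $0<s\le r\le1$ and $|S|s^2\le1$. The family is fixed before the interaction and is specified in Section A.5. We use two designs, with slopes $\lambda$ and $\gamma$:

- **Design I:** $\lambda=\gamma=\kappa$ and $m=\lceil2\kappa\rceil+1$. Every $S$ is a singleton.
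- **Design II:** $\lambda=2$, $\gamma=\kappa/4$ and $m=\lceil8\kappa^2/\delta\rceil+1$. Every team has $s\ge\kappa^{-1/8}$. This design is used only with single-profile stages and $\kappa\ge1/\delta$.

**Hidden directions.** Member $i$ of team $(S,s,r)$ has a unit vector $\mathbf e_{i,t}$ for each $t\in S$. The adversary chooses it when stage $t$ is announced. It is orthogonal to the earlier directions of $i$ and to every strategy announced for $i$ in stages $1,\dots,t$. The dimension is large enough for this. Define

$$b_{i,t}(\mathbf z)=\langle\mathbf x^i,\mathbf e_{i,t}\rangle,\qquad b_{\tau,t}(\mathbf z)=\frac1m\sum_{i\in\tau}b_{i,t}(\mathbf z),\qquad\|\mathbf z\|_\circ=\max_{\tau=(S,s,r)}\ \max_{t\in S}|b_{\tau,t}(\mathbf z)|.$$

Let $\rho_t(\mathbf z)$ be the $\|\cdot\|_\circ$-distance from $\mathbf z$ to the profiles of stage $t$. Let $h_t=\min_{j\le t}\rho_j$, with $h_0=\infty$. Since $b_{\tau,t}$ vanishes on all profiles announced up to stage $t$,

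$$|b_{\tau,t}|\le h_t=\min\{\rho_t,h_{t-1}\}.\tag{11}$$

**Losses.** For a team $(S,s,r)$ and $t\in S$, let

$$y_t=\min\{s,\lambda h_{t-1}\}+\gamma\min\big\{(r-\rho_t)_+,\ (h_{t-1}-s/\lambda)_+\big\}.\tag{12}$$

In Design I, this equals $\min\{\kappa h_{t-1},\,s+\kappa(r-\rho_t)_+\}$.

For a member $i$, define $\|\cdot\|_{-i}$ like $\|\cdot\|_\circ$, but average the team of $i$ over its other $m-1$ members. Let $y^i_t$ be (12) computed with this seminorm. It does not depend on $\mathbf x^i$.

Omitting $i$ changes $b_{\tau,t}$ by $(b_{\tau,t}-b_{i,t})/(m-1)$. In particular, for any two profiles,

$$\big|\,\|\mathbf z-\mathbf w\|_{-i}-\|\mathbf z-\mathbf w\|_\circ\big|\le\frac4{m-1}.\tag{13}$$

Call $t\in S$ *active* if $\|\mathbf q_t-\mathbf q_j\|_\circ\ge3r$ for all $j\in S$ with $j<t$. The element of a singleton is always active. The losses are

$$f_i(\mathbf z)=\frac12\Big\|\mathbf x^i-\sum_{t\in S\text{ active}}y^i_t(\mathbf z)\,\mathbf e_{i,t}\Big\|^2,\qquad f_0(\mathbf z)=\frac12\big\|\mathbf x^0-\kappa h_Q(\mathbf z)\,\mathbf e_0\big\|^2.\tag{14}$$

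The unit vector $\mathbf e_0$ is chosen after the method outputs $\pi$. Its sign is chosen so that $\mathbb E_\pi[h_Q\langle\mathbf x^0,\mathbf e_0\rangle]\le0$.

**Lemma 9.** *The game (14) satisfies Assumptions 1 and 2 with $\mu=1$ and $L_c=\kappa$. The answers at stage $t$ do not depend on the adversary's later choices. Hence the method, run on the completed game, makes the same announcements and outputs the same $\pi$.*

*Proof.* Each loss is half the squared distance to a target that depends only on the opponents. Assumption 1 follows. For Assumption 2, we must show that the targets are $\kappa$-Lipschitz.

All the distance functions used by a player are $1$-Lipschitz in the opponents' strategies with respect to $\|\cdot\|_\infty$. This settles the auditor and Design I.

In Design II, the first summands of (12) form a vector with Lipschitz constant $2\sqrt{|S|}\le2\kappa^{1/8}$. Since $4/(m-1)\le r$, (13) shows that the active profiles of a team are at least $2r$ apart in $\|\cdot\|_{-i}$. So at most one of their second summands is nonzero at any point. These summands therefore form a vector with Lipschitz constant $\sqrt2\gamma$. Finally, $2\kappa^{1/8}+\sqrt2\kappa/4\le\kappa$.

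Now let $\mathbf z$ be announced at stage $t$. For $t'>t$, its distance to the profiles of stages $1,\dots,t'-1$ is zero in every seminorm, so $y^i_{t'}(\mathbf z)=0$. Likewise, $h_Q(\mathbf z)=0$. For $t'\le t$, both $y^i_{t'}(\mathbf z)$ and the activity of $t'$ depend only on distances between profiles announced so far. Later directions are orthogonal to these profiles and do not affect those distances. □

### A.4 Constraints on an equilibrium

Assume from now on that $\operatorname{Gap}(\pi)\le\delta$. All expectations are over $\pi$.

**Lemma 10.** *We have $\kappa\,\mathbb Eh_Q\le\sqrt{2\delta}$. For every team $\tau=(S,s,r)$ in which all stages are active,*

$$\sum_{t\in S}\mathbb E\big[(s-b_{\tau,t})(y_t-s)\big]\le2\delta.\tag{15}$$

*Proof.* By the choice of sign, the auditor gains at least $u\kappa\,\mathbb Eh_Q-u^2/2$ by deviating to $u\mathbf e_0$. Taking $u=\sqrt{2\delta}$ gives the first claim.

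Member $i$ can deviate to $s\sum_{t\in S}\mathbf e_{i,t}$, which lies in the unit ball. Write $p_{i,t}=s-b_{i,t}$ and $\bar p_t=s-b_{\tau,t}$. At each profile, the gain from this deviation is at least

$$\sum_{t\in S}\Big[\tfrac12(b_{i,t}-y^i_t)^2-\tfrac12(s-y^i_t)^2\Big]=\sum_{t\in S}\Big[\tfrac12p_{i,t}^2+p_{i,t}(y^i_t-s)\Big].$$

The average of this expression over the team is $\sum_t\bar p_t(y_t-s)+Z$, where

$$Z=\frac1m\sum_{i\in\tau}\sum_{t\in S}\Big[\tfrac12p_{i,t}^2+p_{i,t}(y^i_t-y_t)\Big].$$

The expected average gain is at most $\delta$, so it suffices to show that $Z\ge-\delta$.

In Design I, $S=\{t\}$. The functions $y_t$ and $y_t^i$ involve only profiles announced up to stage $t$, and on these $b_{i,t}$ vanishes for every member of the team. Therefore

$$|y^i_t-y_t|\le\frac{\kappa|b_{i,t}-b_{\tau,t}|}{m-1}\le\tfrac12|p_{i,t}-\bar p_t|.$$

By Cauchy–Schwarz, $\sum_i|p_{i,t}||p_{i,t}-\bar p_t|\le\sum_ip_{i,t}^2$. Hence $Z\ge0$.

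In Design II, (13) and $\lambda+\gamma\le\kappa$ give $|y^i_t-y_t|\le4\kappa/(m-1)$. Since $|p_{i,t}|\le2$ and $|S|\le\kappa$, we get $Z\ge-8\kappa^2/(m-1)\ge-\delta$. □

We now measure the probability near the first $t$ stages. Put

$$\beta=1-\frac1\lambda,\qquad\theta_1=\frac1\lambda+\frac\beta4,\qquad\theta_2=\frac1\lambda+\frac\beta2.$$

Let $\psi$ equal $1$ on $[0,\theta_1]$ and $0$ on $[\theta_2,\infty]$, and be linear in between. For a scale $s$, which we suppress in the notation, define

$$F_t=\mathbb E\,\psi(h_t/s),\qquad A_t=\{\mathbf z:\ h_{t-1}(\mathbf z)>\theta_1s,\ \ \rho_t(\mathbf z)<\theta_2s\}.$$

By Markov's inequality and Lemma 10,

$$F_0=0,\qquad F_Q\ge1-\pi(h_Q>s/\lambda)\ge1-\frac{\lambda\sqrt{2\delta}}{\kappa s}.\tag{16}$$

The increment $\psi(h_t/s)-\psi(h_{t-1}/s)$ lies in $[0,1]$ and vanishes outside $A_t$. Thus $F_t-F_{t-1}\le\pi(A_t)$.

For single-profile stages, we also have $h_{t-1}\le h_t+\nu_t$. Since $\psi$ is $4/\beta$-Lipschitz, in that case

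$$F_t-F_{t-1}\le\min\Big\{1,\frac{4\nu_t}{\beta s}\Big\}\,\pi(A_t).\tag{17}$$

When stages are rounds, only $r=s$ is considered admissible.

**Lemma 11 (Slow growth).** *Let $(S,s,r)$ be a team in which all stages are active, and suppose that $r$ is admissible for $(t,s)$ for every $t\in S$. Then*

$$\sum_{t\in S}\Big(\frac{\gamma\beta^2rs}{8}\,\pi(A_t)-2s^2F_{t-1}\Big)\le2\sqrt\delta.\tag{18}$$

*In particular, for $S=\{t\}$,*

$$\pi(A_t)\le\frac{16}{\gamma\beta^2}\cdot\frac sr\Big(F_{t-1}+\frac{\sqrt\delta}{s^2}\Big).\tag{19}$$

*Proof.* Write $b=b_{\tau,t}$. We show that at every profile,

$$(s-b)(y_t-s)\ge\frac{\gamma\beta^2rs}8\mathbf 1_{A_t}-2s^2\psi(h_{t-1}/s)-\gamma h_Q\mathbf 1\{\rho_t<r\}.\tag{20}$$

*Case 1: $h_{t-1}\le s/\lambda$.* The profile is outside $A_t$, and $\psi(h_{t-1}/s)=1$. Also $0\le y_t\le s$, and $|b|\le s$ by (11). So the left side of (20) is at least $-2s^2$.

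In the remaining cases $h_{t-1}>s/\lambda$, so

$$y_t-s=\gamma\min\{(r-\rho_t)_+,\ h_{t-1}-s/\lambda\}\ge0.$$

*Case 2: the profile is in $A_t$.* By (11), $s-b\ge(1-\theta_2)s=\beta s/2$. If $r=s$, the minimum above is at least $\beta r/4$. Otherwise, (9) gives $h_{t-1}\ge\nu_t-\rho_t\ge r-\theta_2s$. The minimum is then at least

$$r-(\theta_2+1/\lambda)s=r-(2-\tfrac32\beta)s\ge\tfrac34\beta r.$$

Either way, the left side of (20) is at least $\gamma\beta^2rs/8$.

*Case 3: the profile is outside $A_t$.* The left side of (20) is negative only if $b>s$ and $\rho_t<r$. By (11), this forces $s<\rho_t<r$, so $r\ne s$ and (9) holds. No announced profile lies in this annulus around $\mathbf q_t$. Hence $h_Q\ge\min\{\rho_t-s,\ r-\rho_t\}$. Both of these numbers are at most one, so

$$(s-b)(y_t-s)\ge-\gamma(\rho_t-s)(r-\rho_t)\ge-\gamma h_Q.$$

This proves (20). The sets $\{\rho_t<r\}$ for $t\in S$ are disjoint, because all stages are active. Sum (20) over $S$, take expectations, and apply Lemma 10 with $\gamma\le\kappa$. The left side of (18) is then at most $2\delta+\sqrt{2\delta}\le2\sqrt\delta$. □

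### A.5 Proof of Theorem 3

**Parts 1 and 2.** Let the stages be rounds. Use Design I with the teams $(\{t\},1,1)$ for $t\in[R]$, so that $\beta=1-1/\kappa$. At scale $s=1$, (19) gives

$$F_t+\sqrt\delta\le\Big(1+\frac{16}{\kappa\beta^2}\Big)\big(F_{t-1}+\sqrt\delta\big).$$

By (16), $F_0=0$ and $F_R\ge\frac12$. Hence

$$R\ge\frac{\kappa\beta^2}{16}\ln\frac1{2\sqrt\delta},$$

which proves part 1.

For part 2, consider the support points with $\psi(h_R)>0$. Their total mass is at least $F_R\ge\frac12$. Order them by the first $t$ with $\psi(h_t)>0$, breaking ties arbitrarily. A point with index $t$ lies in $A_t$, and $F_{t-1}$ is at most the total mass of its predecessors. By (19), the cumulative masses in this order satisfy the same recursion as above. The same lower bound therefore holds for the number of these points.

**Part 3 when $\delta<1/\kappa$.** Let the stages be single profiles, so $Q=RB$. Use Design I with the teams $(\{t\},s,r)$ for all $t\in[Q]$ and all dyadic $\delta^{1/8}\le s\le r\le1$. This game has $\mathcal O(\kappa Q\log^2\frac1\delta)$ players. Take $\bar r=1$ in Lemma 7.

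Fix one of these scales $s$. Apply (19) with $r=r_t(s)$ and combine it with (17). Since $\sqrt\delta/s^2\le\delta^{1/4}$,

$$F_t+\delta^{1/4}\le\Big(1+\frac{16\,\omega_t(s)}{\kappa\beta^2}\Big)\big(F_{t-1}+\delta^{1/4}\big).$$

By (16), $F_Q\ge\frac12$. Therefore

$$\sum_t\omega_t(s)\ge\frac{\kappa\beta^2}{16}\ln\frac1{2\delta^{1/4}}.$$

There are at least $\frac18\log_2\frac1\delta$ scales. Summing over them and applying Lemma 7 gives $Q=\Omega(\beta^3\kappa\log^2\frac1\delta)$. This is the claim, because $\log\frac\kappa\delta\le2\log\frac1\delta$.

**Part 3 when $\delta\ge1/\kappa$.** Now $\kappa\ge2^{100}$. At small scales a single stage produces too little regret, so we use teams that accumulate regret over many stages. Let the stages be single profiles, and use Design II, for which $16/(\gamma\beta^2)=256/\kappa$. The teams are:

- $(\{t\},1,1)$ for all $t\in[Q]$;
- $(S,s,r)$ for all dyadic $\kappa^{-1/8}\le s\le r\le2^{-6}$ and all $S\subseteq[Q]$ with $|S|=s^{-2}$.

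Take $\bar r=2^{-6}$ in Lemma 7.

*Step 1: small balls have small mass.* Let $\mathbf q$ be an announced profile, and let $t$ be the first stage with $h_t(\mathbf q)\le11/16$. Then $h_{t-1}(\mathbf q)>11/16\ge\rho_t(\mathbf q)$. Here $\theta_1=5/8$ and $\theta_2=3/4$. So the open $\|\cdot\|_\circ$-ball of radius $1/16$ around $\mathbf q$ lies in the set $A_t$ of scale one. By (19), this ball has mass at most $512/\kappa$.

*Step 2: exceptional stages carry little mass.* Fix a dyadic $s\in[\kappa^{-1/8},2^{-6}]$. Call stage $t$ *bad* if

$$\pi(A_t)>\frac{256}\kappa\cdot\frac s{r_t(s)}\big(F_{t-1}+\sqrt\delta\big).$$

Fix $r$, and consider the bad stages with $r_t(s)=r$. Each of them makes its summand in (18) larger than $2s^2\sqrt\delta$. If $s^{-2}$ of them had profiles pairwise at least $3r$ apart, their team would violate (18). So a maximal $3r$-separated family of these profiles has fewer than $s^{-2}\le\kappa^{1/4}$ members.

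The sets $A_t$ of all bad stages with $r_t(s)=r$ are covered by the open balls of radius $4r\le1/16$ around this family. There are at most $\log_2\kappa$ values of $r$. By Step 1, the union $U$ of the sets $A_t$ over all bad stages satisfies

$$\pi(U)\le\frac{512\,\kappa^{1/4}\log_2\kappa}\kappa\le\kappa^{-1/2}\le\sqrt\delta.$$

*Step 3: growth over the other stages.* At each profile, the increments of $\psi(h_t/s)$ sum to at most one. The increments of bad stages vanish outside $U$, so together they contribute at most $\sqrt\delta$ to any $F_t$.

Let $F'_t$ be the sum of $F_j-F_{j-1}$ over the stages $j\le t$ that are not bad. Then $F_t\le F'_t+\sqrt\delta$. By (17) and the definition of a bad stage,

$$F'_t+2\sqrt\delta\le\Big(1+\frac{256\,\omega_t(s)}\kappa\Big)\big(F'_{t-1}+2\sqrt\delta\big).$$

We have $F'_0=0$, and $F'_Q+2\sqrt\delta\ge F_Q\ge\frac12$ by (16). Hence

$$\sum_t\omega_t(s)\ge\frac\kappa{256}\ln\frac1{4\sqrt\delta}.$$

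There are at least $\frac1{16}\log_2\kappa$ scales $s$. Summing over them and applying Lemma 7 gives $Q=\Omega(\kappa\log\kappa\log\frac1\delta)$. This is the claim, because $\log\frac\kappa\delta\le2\log\kappa$. □
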